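\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\im}{\operatorname{Im}}

\title{Boundary stabilization of the nonlinear KdV--KdV system with time-varying delay:
sharp conditions and the order of the decay rate for small data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear KdV--KdV system on $(0,L)$ under a boundary feedback with an instantaneous gain $\alpha>0$ and a delayed gain $\beta\ne0$. The delay satisfies $0\le\tau\le M$ and $\dot\tau\le d$, where $0\le d<1$. Small solutions were shown in \cite{S} to decay exponentially if $L<\sqrt3\pi$ and $|\beta|<2\alpha(1-d)/(2-d)$, for regular delays bounded away from zero. We prove this decay, with an explicit rate and an explicit smallness threshold, whenever $L$ is not one of Rosier's critical lengths and $|\beta|<\alpha\sqrt{1-d}$. The delay may vanish and may jump downwards. Both conditions are necessary for local exponential stability to hold for every delay in the class. Under these conditions, the best rate common to all delays in the class is comparable to $\min\{D(L)^2/L^3,1/M\}$, where $D(L)$ is an explicit weighted distance to the critical set, with constants independent of $L$ and $M$.
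\end{abstract}

\section{Introduction}

Capistrano--Filho, Chentouf, Gonzalez Martinez and Mu\~noz \cite{S} recently proved that a boundary feedback with a time-varying delay stabilizes small solutions of the KdV--KdV system on intervals of length $L<\sqrt3\pi$, extending their linear result \cite{CCGM}. They observed that the conclusion is false when $L$ is a multiple of $2\pi$, and asked what happens at the other lengths \cite[Section 6.2]{S}. This note answers that question. It also finds the exact range of gains for which stability holds for all delays in the class, and the order of the best decay rate.

The length restriction in \cite{S} appears because the multiplier $\int_0^Lx\eta\omega\,dx$ dissipates only on short intervals. We add to the Lyapunov functional a quadratic form that dissipates at every noncritical length, and we bound its size by an estimate for a third-order ordinary differential equation. The converse statements come from two constructions: slowly decaying eigenmodes, and high-frequency packets that resonate with the interval each time they return through the delay.

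\subsection{Setting}

For $t>0$ and $x\in(0,L)$, consider
\begin{equation}\label{eq:KdV}
\begin{cases}
\eta_t+\omega_x+\omega_{xxx}+(\eta\omega)_x=0,\\
\omega_t+\eta_x+\eta_{xxx}+\omega\omega_x=0,\\
\eta(t,0)=\eta(t,L)=\eta_x(t,0)=\omega(t,0)=\omega(t,L)=0,\\
\omega_x(t,L)=-\alpha\eta_x(t,L)+\beta\eta_x(t-\tau(t),L),\\
\eta_x(\cdot,L)=h_0\ \text{ on }(-\tau(0),0),\qquad(\eta,\omega)(0,\cdot)=U_0.
\end{cases}
\end{equation}
The equations belong to the family derived in \cite{BCS}. We always assume $\alpha>0$, $\beta\ne0$, $M>0$ and $0\le d<1$; for $\beta=0$, see Remark~\ref{rem:beta0}. The delay belongs to the class $\T(M,d)$ of functions on $[0,\infty)$ such that
\begin{equation}\label{eq:tau}
0\le\tau(t)\le M,\qquad\tau(t)-\tau(s)\le d\,(t-s)\quad\text{for }0\le s\le t.
\end{equation}
The relative size of the gains is measured by
\[
q=\frac{|\beta|}{\alpha\sqrt{1-d}}.
\]

We write $U=(\eta,\omega)$ and $X_0=[L^2(0,L)]^2$. The symbol $\|\cdot\|$ denotes the norm of $L^2(0,L)$ or of $X_0$. We set
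\[
\sigma(t)=t-\tau(t),\qquad a(t)=\eta_x(t,L),\qquad g(t)=\omega_x(t,L),
\]
with $a=h_0$ at negative times. The feedback then reads $g+\alpha a=\beta\,a\circ\sigma$. The data are $U_0\in X_0$ and $h_0\in L^2(-\tau(0),0)$, and the energy is that of \cite{S}:
\[
E(t)=\frac12\|U(t)\|^2+\frac{|\beta|}2\int_{\sigma(t)}^ta(s)^2\,ds.
\]
Solutions on $[0,T]$ have $a\in L^2(0,T)$ and
\[
U\in B_T=C([0,T];X_0)\cap L^2(0,T;H_0^1(0,L)^2).
\]
They are defined in Section~\ref{sec:nl}, where \eqref{eq:KdV} is shown to be locally well posed if
\begin{equation}\label{eq:wp}
q<1\qquad\text{or}\qquad\inf\tau>0.
\end{equation}

Rosier's set of critical lengths \cite{Ros} is
\[
\N=\{L_{k,l}:k\ge l\ge1\text{ integers}\},\qquad L_{k,l}=2\pi\sqrt{\frac{k^2+kl+l^2}3}.
\]
Our estimates involve the weighted distance
\begin{equation}\label{eq:D}
D=D(L)=\min_{k\ge l\ge1}\ l\,|L-L_{k,l}|,
\end{equation}
which vanishes exactly on $\N$.

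\begin{definition}\label{def:rate}
Let $\tau\in\T(M,d)$ and assume \eqref{eq:wp}. A number $\lambda>0$ is a \emph{decay rate for $\tau$} if there are $\zeta,r>0$ such that every solution of \eqref{eq:KdV} with $E(0)<r^2$ is global and satisfies
\begin{equation}\label{eq:dec}
E(t)\le\zeta E(0)e^{-\lambda t},\qquad t\ge0.
\end{equation}
The system is \emph{locally exponentially stable} for $\tau$ if a decay rate exists.
\end{definition}

\subsection{Main results}

Suppose that $L\notin\N$ and $q<1$, and put
\begin{equation}\label{eq:Theta}
\Theta=\frac{1400\,L^3}{D(L)^2}.
\end{equation}
Since $q<1$, there are $\mu,\lambda>0$ with
\begin{equation}\label{eq:lambda}
\mu\le\min\Big\{\frac12,\frac1\alpha\Big\},\qquad
\lambda\le\frac{\mu}{9\Theta},\qquad
q^2e^{\lambda M}\le1-\frac\mu\alpha.
\end{equation}
For any such pair, let
\begin{equation}\label{eq:cts}
\zeta=\max\Big\{4,\frac{\alpha^2}{\beta^2}\Big\},\qquad
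K=\Theta^{1/4}(\Theta+L)^{3/4},\qquad
r^2=\frac1{2\zeta}\Big(\frac{\mu}{7K}\Big)^2.
\end{equation}

\begin{theorem}[Small-data stability at every noncritical length]\label{th:main}
Let $L\notin\N$ and $|\beta|<\alpha\sqrt{1-d}$, and take the constants \eqref{eq:Theta}--\eqref{eq:cts}. For every $\tau\in\T(M,d)$ and all data with $E(0)<r^2$, system \eqref{eq:KdV} has a unique global solution. It satisfies \eqref{eq:dec} and
\begin{equation}\label{eq:smooth}
\int_0^\infty e^{\lambda t}\|U_x(t)\|^2\,dt\le\frac{4\sqrt\zeta\,(\Theta+L)}\mu\,E(0).
\end{equation}
\end{theorem}

Neither hypothesis can be relaxed, even for smooth delays bounded away from zero.

\begin{theorem}[Necessity of the two conditions]\label{th:nec}
Let $0<\tau_*<M$.
\begin{enumerate}
\item[(a)] If $L\in\N$, local exponential stability fails for every $\tau\in\T(M,d)$ and all gains satisfying \eqref{eq:wp}.
\item[(b)] There is a $C^\infty$ delay $\tau^\sharp\in\T(M,d)$ with $\tau^\sharp\ge\tau_*$, independent of $L,\alpha,\beta$, such that every decay rate $\lambda$ for $\tau^\sharp$ satisfies $q^2e^{\lambda M}\le1$.
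\end{enumerate}
Consequently, \eqref{eq:KdV} is locally exponentially stable for every smooth delay with $\tau_*\le\tau\le M$ and $\dot\tau\le d$ if and only if
\[
L\notin\N\qquad\text{and}\qquad|\beta|<\alpha\sqrt{1-d}.
\]
\end{theorem}

The rate given by Theorem~\ref{th:main} has the correct order in both $L$ and $M$.

\begin{theorem}[Order of the best decay rate]\label{th:rate}
Let $q<1$. For $L\notin\N$, let $\Lambda(L,M)$ be the supremum of the numbers that are decay rates for every $\tau\in\T(M,d)$. There are $c,C>0$, depending only on $\alpha,\beta,d$, such that
\begin{equation}\label{eq:two}
c\min\Big\{\frac{D(L)^2}{L^3},\frac1M\Big\}\le\Lambda(L,M)\le
C\min\Big\{\frac{D(L)^2}{L^3},\frac1M\Big\}
\end{equation}
for all $L\notin\N$ and $M>0$. Moreover, for each $L\notin\N$,
\begin{equation}\label{eq:lim}
\lim_{M\to\infty}M\Lambda(L,M)=\log\frac{\alpha^2(1-d)}{\beta^2}.
\end{equation}
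\end{theorem}

For example, if $\alpha=1$ and $d=\frac12$, then \cite{S} covers $L<\sqrt3\pi$ and $|\beta|<\frac23$. The exact range is $L\notin\N$ and $|\beta|<1/\sqrt2$. The smallness of the data cannot be dropped at any length; see Proposition~\ref{pr:steady}.

\begin{remark}[The undelayed feedback]\label{rem:beta0}
If $\beta=0$, the proofs apply with the history terms deleted, $q=0$ and $\zeta=4$. The best rate is then comparable to $D(L)^2/L^3$, with constants depending only on $\alpha$. If also $\alpha=1$, the function $u=\eta+\omega$ in the linearized system solves
\[
u_t+u_x+u_{xxx}=0,\qquad u(t,0)=u(t,L)=u_x(t,L)=0.
\]
By Lemma~\ref{lem:linz}, and Lemma~\ref{lem:slow} with $\vartheta=0$, the best decay rate of this scalar equation lies between two absolute multiples of $D(L)^2/L^3$ for all $L\notin\N$.
\end{remark}

Section~\ref{sec:comp} relates these statements to the literature. Sections~\ref{sec:lin} and~\ref{sec:nl} treat the linearized and the nonlinear problems. Theorem~\ref{th:main} is proved in Section~\ref{sec:main}, and Theorems~\ref{th:nec} and~\ref{th:rate} in Section~\ref{sec:sharp}. Section~\ref{sec:end} discusses stationary solutions and the limits of the results.

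\section{Comparison with earlier work}\label{sec:comp}

\begin{enumerate}
\item[(C1)] \emph{Lengths.} Without delay, Capistrano--Filho, Pazoto and Rosier \cite[Theorem 1.2]{CPR} proved local exponential stability of \eqref{eq:KdV} for $L\notin\N$, with unspecified constants. For the scalar KdV equation with a constant boundary delay, Baudouin, Cr\'epeau and Valein \cite{BCV} obtained an explicit rate for $L<\sqrt3\pi$, and stability without a rate for $L\notin\N$. Time-varying delays were treated on short intervals in \cite{PTV} for KdV, and in \cite{CCGM,S} for \eqref{eq:KdV}.

\item[(C2)] \emph{Gains and delays.} The gain condition of \cite{S} is $q<2\sqrt{1-d}/(2-d)$. It is strictly stronger than $q<1$ when $d>0$. That paper also requires $\tau\in W^{2,\infty}_{\rm loc}$ and $\inf\tau>0$, which Theorem~\ref{th:main} does not. The inequality $q<1$ is the sufficient condition found for the heat and wave equations by Nicaise, Valein and Fridman \cite{NVF}. For the wave equation, destabilizing constant delays were constructed in \cite{NP} when the delayed gain is at least the instantaneous one. Theorem~\ref{th:nec}(b) shows that for \eqref{eq:KdV} the factor $\sqrt{1-d}$ is itself necessary.

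\item[(C3)] \emph{Rates.} For the scalar KdV equation without delay, a constructive observability constant was obtained in \cite{KX}. Niu and Xiang \cite[Theorem 1.4]{NX} proved that near a fixed $L_0\in\N$ the decay rate has order $|L-L_0|^2$, with constants depending on $L_0$. The quadratic degeneration is thus their result in that setting. The estimate in Remark~\ref{rem:beta0} is uniform over all lengths, and it identifies the factor $l^2/L^3$.

\item[(C4)] \emph{Methods.} The multiplier identities, the fixed point argument and the absorption of the cubic term follow \cite{CPR,S}. Lemma~\ref{lem:ode} is a quantitative form of Rosier's spectral argument \cite{Ros}. We pass from it to the evolution problem by a time cutoff and a Fourier transform, as in \cite{BZ}. The form $W$ in Lemma~\ref{lem:W} is a variant of the available storage of Willems \cite{Wil}. A different strict Lyapunov functional for KdV, built from an observer, appears in \cite{BMA}.
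\end{enumerate}

\section{The linearized system}\label{sec:lin}

\subsection{Well-posedness}

Let
\[
\Z=\{(\eta,\omega)\in[H^3(0,L)\cap H_0^1(0,L)]^2:\eta'(0)=0\},\qquad
\A U=-(\omega'+\omega''',\,\eta'+\eta''').
\]
We begin with a prescribed boundary input $h$:
\begin{equation}\label{eq:P}
U_t=\A U+f,\qquad g+\alpha a=h,\qquad U(0)=U_0.
\end{equation}
A solution is \emph{classical} if $U\in C([0,T];\Z)\cap C^1([0,T];X_0)$. Set $V_1(U)=\int_0^Lx\eta\omega\,dx$, so that $|V_1(U)|\le\frac L2\|U\|^2$. For classical solutions, integration by parts gives
\begin{align}
\frac d{dt}\|U\|^2&=2ag+2\langle U,f\rangle
=\frac{h^2}\alpha-\alpha a^2-\frac{g^2}\alpha+2\langle U,f\rangle,\label{eq:Id1}\\
\frac d{dt}V_1(U)&=\frac12\|U\|^2-\frac32\|U_x\|^2+\frac L2(a^2+g^2)
+\int_0^Lx(\omega f_1+\eta f_2)\,dx.\label{eq:Id2}
\end{align}
The first identity bounds $\sup_t\|U\|$ and the traces, and the second then bounds $U_x$. Hence
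\begin{equation}\label{eq:est}
\|U\|_{B_T}+\|(a,g)\|_{L^2(0,T)}\le C_T\big(\|U_0\|+\|h\|_{L^2(0,T)}+\|f\|_{L^1(0,T;X_0)}\big),
\end{equation}
with $C_T$ nondecreasing in $T$.

The restriction of $\A$ to $\{U\in\Z:\omega'(L)=-\alpha\eta'(L)\}$ generates a contraction semigroup on $X_0$ \cite[Proposition 4.1]{CPR}. Subtracting $(0,h(t)x(x-L)/L)$, we obtain a classical solution whenever $h\in C^2$, $f\in C^1([0,T];X_0)$, and $U_0\in\Z$ satisfies the boundary condition at $t=0$. Such data are dense in $X_0\times L^2(0,T)\times L^1(0,T;X_0)$. By \eqref{eq:est}, the map $(U_0,h,f)\mapsto(U,a,g)$ extends continuously to this space. The extension defines the solution of \eqref{eq:P} and its traces. Solutions restrict to subintervals and, being determined by their data, can be concatenated.

To insert the delay, note that \eqref{eq:tau} gives $\sigma(t)-\sigma(s)\ge(1-d)(t-s)$. The preimage under $\sigma$ of an interval $I$ therefore has length at most $|I|/(1-d)$. It follows that
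\begin{equation}\label{eq:cv}
(1-d)\int_0^tF(\sigma(s))\,ds\le\int_{\sigma(0)}^{\sigma(t)}F(s)\,ds
\end{equation}
for every Borel function $F\ge0$. In particular, composition with $\sigma$ is well defined on $L^2$.

\begin{proposition}[Linear problem with delay]\label{pr:lin}
Let $\tau\in\T(M,d)$ and assume \eqref{eq:wp}. Given $U_0$, $h_0$, $f\in L^1(0,T;X_0)$ and $h_1\in L^2(0,T)$, there is a unique solution of \eqref{eq:P} with $h=\beta\,a\circ\sigma+h_1$. It satisfies
\[
\|U\|_{B_T}+\|a\|_{L^2(0,T)}\le C_T\big(E(0)^{1/2}+\|h_1\|_{L^2(0,T)}+\|f\|_{L^1(0,T;X_0)}\big).
\]
The constant is nondecreasing in $T$ and is valid for all translates $\tau(s+\cdot)$, $s\ge0$.
\end{proposition}

\begin{proof}
For $v\in L^2(0,T)$, extended by zero to negative times, let $\mathcal Kv$ be the trace $a$ of the solution of \eqref{eq:P} with $U_0=0$, $f=0$ and $h=\beta\,v\circ\sigma$. By \eqref{eq:Id1} and \eqref{eq:cv}, the operator $\mathcal K$ has norm at most $q$. If $\tau\ge\tau_*>0$, then $\mathcal K^nv$ vanishes on $(0,n\tau_*)$, so $\mathcal K^n=0$ once $n\tau_*\ge T$. In both cases of \eqref{eq:wp}, the Neumann series inverts $I-\mathcal K$.

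The problem is equivalent to $(I-\mathcal K)a=a^0$, where $a^0$ is the trace produced by $U_0$, $f$ and the input $h_1+\beta(h_0\mathbf 1_{(-\tau(0),0)})\circ\sigma$. The estimate follows from \eqref{eq:est} and \eqref{eq:cv}.
\end{proof}

\subsection{An explicit observability estimate}

The norm $|(X,Y)|_*=\sqrt{(X^2+XY+Y^2)/3}$ on $\R^2$ is at most $\max\{|X|,|Y|\}$, and $L_{k,l}=|(2\pi l,2\pi k)|_*$. Thus $L_{k+1,1}-L_{k,1}\le2\pi/\sqrt3$, which gives $D\le\pi/\sqrt3$ for $L\ge2\pi$. For $L\le2\pi$ we have $D=2\pi-L$. In particular,
\begin{equation}\label{eq:Dbd}
D\le2\pi\ \text{ for all }L,\qquad D\le2\ \text{ for }L\ge5.
\end{equation}

\begin{lemma}\label{lem:ode}
Let $L\ge5$, $L\notin\N$ and $\xi\in\R$. For a complex-valued $y\in H^3(0,L)\cap H_0^1(0,L)$, set
\[
f=y'''+y'+i\xi y,\qquad R=\|f\|_{L^1}+|y'(0)|+|y'(L)|.
\]
Then $\|y\|_{L^\infty}\le12LR/D$.
\end{lemma}

\begin{proof}
For fixed $y$, the quantity $R$ is continuous in $\xi$. We may therefore assume that the roots $\kappa_1,\kappa_2,\kappa_3$ of $\kappa^3-\kappa=\xi$ are distinct. Put $v_j=y''+i\kappa_jy'+(1-\kappa_j^2)y$. Then
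\begin{equation}\label{eq:v}
v_j'-i\kappa_jv_j=f,\qquad
v_j-v_m=i(\kappa_j-\kappa_m)(y'-i\kappa_ny)\quad\text{if }\{j,m,n\}=\{1,2,3\}.
\end{equation}
Write $b=y''(L)$. Integration of the first relation gives
\begin{equation}\label{eq:G}
be^{-i\kappa_jL}=y''(0)+G(\kappa_j),\qquad
G(\kappa)=i\kappa\big(y'(0)-y'(L)e^{-i\kappa L}\big)+\int_0^Le^{-i\kappa x}f\,dx.
\end{equation}
Let $\nu\ge1$ bound the moduli of the roots. Since $L\ge5$, for $|\kappa|\le\nu$ we have
\begin{equation}\label{eq:Gbd}
|G(\kappa)|\le\nu Re^{L|\im\kappa|},\qquad|G'(\kappa)|\le\tfrac65\nu LRe^{L|\im\kappa|}.
\end{equation}
Solving for $v_j$ backwards from $x=L$ also gives
\begin{equation}\label{eq:S}
\|v_j\|_{L^\infty}\le S:=|b|+\nu R\qquad\text{if }\im\kappa_j\le0.
\end{equation}

\medskip
\noindent\textit{Case 1. Three real roots.}
Order them as $\kappa_1>\kappa_2>\kappa_3$ and take $\nu=2/\sqrt3$. The numbers $X=L(\kappa_1-\kappa_2)$ and $Y=L(\kappa_2-\kappa_3)$ satisfy $|(X,Y)|_*=L$. Replacing $(y,\xi)$ by $(\bar y,-\xi)$ exchanges them, so we assume $X\le Y$. Then $Y\ge L$, and \eqref{eq:v} and \eqref{eq:S} give $|y'-i\kappa_jy|\le2S$ for $j=1,2$. Integrating one of these bounds from the nearest endpoint, or subtracting the two expressions, we find
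\begin{equation}\label{eq:ybd}
\|y\|_{L^\infty}\le LS\min\{1,4/X\}.
\end{equation}

If $X\le\pi$, then \eqref{eq:G} and \eqref{eq:Gbd} yield
\[
\frac{2X}\pi|b|\le|b|\,|e^{iX}-1|=|G(\kappa_1)-G(\kappa_2)|\le\frac65\nu XR.
\]
Hence $S\le3\nu R$, and $\|y\|_{L^\infty}\le6\nu LR/D$ by \eqref{eq:Dbd}.

If $X>\pi$, choose integers $k\ge l\ge1$ with $|X-2\pi l|\le\pi$ and $|Y-2\pi k|\le\pi$. Then $\pi l\le X$, and the triangle inequality for $|\cdot|_*$ gives
\[
\max\{|X-2\pi l|,|Y-2\pi k|\}\ge|L-L_{k,l}|\ge\frac Dl\ge\frac{\pi D}X.
\]
So one of $|e^{iX}-1|$, $|e^{iY}-1|$ is at least $2D/X$. By \eqref{eq:G} and \eqref{eq:Gbd}, the product of either with $|b|$ is at most $2\nu R$. Thus $|b|\le\nu RX/D$. Since $X>D$, we get $S\le2\nu RX/D$, and \eqref{eq:ybd} gives $\|y\|_{L^\infty}\le8\nu LR/D$. This suffices because $8\nu<12$.

\medskip
\noindent\textit{Case 2. One real root.}
Call it $\kappa_1$ and take $\nu=|\kappa_1|>2/\sqrt3$. The other roots are
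\begin{equation}\label{eq:roots}
\kappa_2=-\frac{\kappa_1}2-ip,\qquad\kappa_3=-\frac{\kappa_1}2+ip,\qquad
p=\sqrt{\tfrac34\kappa_1^2-1},
\end{equation}
and have modulus less than $\nu$. Subtracting \eqref{eq:G} for $j=2$ and $j=3$, and writing $s=pL$, we obtain
\[
|b|\le\frac{\min\{2,12s/5\}}{1-e^{-2s}}\,\nu R\le\frac{2\nu R}{1-e^{-5/3}}\le3\nu R.
\]
Here we used that the quotient is largest at $s=5/6$. Since $|\kappa_1-\kappa_2|\ge3\nu/2$, relations \eqref{eq:v} and \eqref{eq:S} give $|y'-i\kappa_3y|\le16R/3$. As $\im\kappa_3>0$ and $y(0)=0$, we conclude that $\|y\|_{L^\infty}\le16LR/3\le11LR/D$.
\end{proof}

\begin{proposition}[Observability]\label{pr:obs}
Let $L\notin\N$ and $T>0$. Every solution of \eqref{eq:P} with $f=0$ satisfies
\[
\int_0^T\|U\|^2\,dt\le\Theta J,\qquad J:=\|U_0\|^2+\int_0^T(a^2+g^2)\,dt.
\]
\end{proposition}

\begin{proof}
By density we may assume that $U$ is classical. Identity \eqref{eq:Id1} gives $\|U(t)\|^2\le J$ on $[0,T]$.

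If $L\le5$, then $3\pi^2-L^2\ge4$. Identity \eqref{eq:Id2} and Poincar\'e's inequality give $2L^{-2}\int_0^T\|U\|^2\,dt\le LJ$. This is enough, by \eqref{eq:Dbd}.

Let $L\ge5$. Integration by parts shows that
\[
\frac d{dt}\int_0^L2\eta\omega\,dx=a^2+g^2-\omega_x(t,0)^2,
\]
so $\int_0^T\omega_x(t,0)^2\,dt\le2J$. Let $\chi(t)=\min\{1,t/(10L),(T-t)/(10L)\}$ on $[0,T]$, and $\chi=0$ elsewhere. The functions $y^\pm=\chi(\eta\pm\omega)$ satisfy
\[
y^\pm_{xxx}+y^\pm_x\pm y^\pm_t=\pm\chi'(\eta\pm\omega)\qquad\text{on }\R\times(0,L).
\]
In the notation of Lemma~\ref{lem:ode}, the Cauchy--Schwarz inequality gives
\[
\|y\|^2\le\frac{432L^3}{D^2}\big(L\|f\|^2+|y'(0)|^2+|y'(L)|^2\big).
\]
Apply this to the Fourier transforms in time of $y^+$ and $y^-$, add, and use Plancherel's theorem. Since $\int\chi'^2\le1/(5L)$,
\[
\int_0^T\chi^2\|U\|^2\,dt\le\frac{432L^3}{D^2}
\int_0^T\big(L\chi'^2\|U\|^2+a^2+g^2+\omega_x(t,0)^2\big)\,dt
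\le\frac{432L^3}{D^2}\cdot\frac{16}5J.
\]
Finally, $\int_0^T(1-\chi^2)\|U\|^2\,dt\le20LJ\le\frac{16}5L^3D^{-2}J$, and $433\cdot\frac{16}5<1400$.
\end{proof}

The next lemma converts this estimate into a term of the Lyapunov functional.

\begin{lemma}\label{lem:W}
Let $L\notin\N$. There is a self-adjoint operator $P$ on $X_0$, of norm at most $\Theta$, such that
\begin{equation}\label{eq:W}
2\langle PU,\A U\rangle\le-\|U\|^2+\Theta\big(\eta'(L)^2+\omega'(L)^2\big)
\qquad\text{for all }U=(\eta,\omega)\in\Z.
\end{equation}
We write $W(U)=\langle PU,U\rangle$.
\end{lemma}

\begin{proof}
The statement does not involve $\alpha$, so we use \eqref{eq:P} with $\alpha=1$ and $f=0$. For $h\in L^2(0,\infty)$, set
\[
I(U_0,h)=\int_0^\infty\big(\|U\|^2-\Theta(a^2+g^2)\big)\,dt,\qquad W(U_0)=\sup_hI(U_0,h).
\]
By \eqref{eq:Id1}, $\int_0^\infty(a^2+g^2)\,dt\le\|U_0\|^2+\int_0^\infty h^2\,dt$. Together with Proposition~\ref{pr:obs}, this shows that the integral converges absolutely and that
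\[
-\Theta\|U_0\|^2\le I(U_0,0)\le W(U_0)\le\Theta\|U_0\|^2.
\]
Since $I$ is a quadratic form,
\[
I(U_0+\tilde U_0,h+\tilde h)+I(U_0-\tilde U_0,h-\tilde h)=2I(U_0,h)+2I(\tilde U_0,\tilde h).
\]
The map $(h,\tilde h)\mapsto(h+\tilde h,h-\tilde h)$ is a bijection, so taking suprema gives the parallelogram law for $W$. The polarization of $W$ is then symmetric, additive in each variable and bounded on bounded sets. It is therefore a continuous bilinear form, and this defines $P$.

Let $U_0\in\Z$ and $t>0$. Take $h$ equal to the constant $\omega_0'(L)+\eta_0'(L)$ on $[0,t]$, so that the solution is classical there. Optimizing over the values of $h$ after time $t$ gives
\[
W(U_0)\ge\int_0^t\big(\|U\|^2-\Theta(a^2+g^2)\big)\,ds+W(U(t)).
\]
Dividing by $t$ and letting $t\to0$ proves \eqref{eq:W}.
\end{proof}

\section{The nonlinear system}\label{sec:nl}

Set $N(U,\tilde U)=(\omega\tilde\eta_x+\eta\tilde\omega_x,\ \omega\tilde\omega_x)$. Pointwise, $|N(U,\tilde U)|\le\sqrt2\,|U||\tilde U_x|$. Also, $|U(x)|^2\le\|U\|\|U_x\|$ for $U\in H_0^1(0,L)^2$. With H\"older's inequality in time, we get
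\begin{equation}\label{eq:N}
\begin{gathered}
\|N(U,\tilde U)\|\le\sqrt2\,\|U\|^{1/2}\|U_x\|^{1/2}\|\tilde U_x\|,\\
\|N(U,\tilde U)\|_{L^1(0,T;X_0)}\le\sqrt2\,T^{1/4}\|U\|_{B_T}\|\tilde U\|_{B_T}.
\end{gathered}
\end{equation}
By a \emph{solution} of \eqref{eq:KdV} on $[0,T]$ we mean a solution $U\in B_T$ of the problem in Proposition~\ref{pr:lin} with $f=-N(U,U)$ and $h_1=0$. The \emph{linearized system} is that problem with $f=0$ and $h_1=0$. Under the hypotheses of \cite{S}, these are the mild solutions used there, since in both settings the linear solution map is the continuous extension of the classical one.

\begin{proposition}\label{pr:local}
Let $L>0$ and $\tau\in\T(M,d)$, and assume \eqref{eq:wp}. For all data, \eqref{eq:KdV} has a unique maximal solution on an interval $[0,T_{\max})$. If $T_{\max}<\infty$, then $E$ is unbounded on this interval.
\end{proposition}

\begin{proof}
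Map $U\in B_T$ to the solution given by Proposition~\ref{pr:lin} with source $-N(U,U)$ and $h_1=0$. By \eqref{eq:N}, this is a contraction of the closed ball of radius $2C_TE(0)^{1/2}$ whenever
\begin{equation}\label{eq:contr}
12\,C_T^2T^{1/4}E(0)^{1/2}\le1.
\end{equation}
The same estimate on consecutive short intervals gives uniqueness in $B_T$.

Since $\sigma$ is increasing, the problem can be restarted at time $s$ from $U(s)$ and the restriction of $a$ to $(\sigma(s),s)$. The constant $C_T$ does not change. If $E$ is bounded, \eqref{eq:contr} gives an existence time independent of $s$, and so $T_{\max}=\infty$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:linz}
If $\lambda$ is a decay rate for $\tau$, then \eqref{eq:dec} holds for all solutions of the linearized system. This includes complex solutions, with squared moduli in the energy.
\end{lemma}

\begin{proof}
Fix $T$ and real data $(U_0,h_0)$. For small $\varepsilon$, the data $\varepsilon(U_0,h_0)$ satisfy \eqref{eq:contr}, so the nonlinear solution has $\|U^\varepsilon\|_{B_T}=O(\varepsilon)$. By \eqref{eq:N} and Proposition~\ref{pr:lin}, $(U^\varepsilon,a^\varepsilon)/\varepsilon$ converges in $B_T\times L^2(0,T)$ to the linear solution. Divide \eqref{eq:dec} by $\varepsilon^2$ and let $\varepsilon\to0$. For complex data, add the estimates for the real and imaginary parts.
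\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

\noindent\textit{Step 1. The functional.}
Let $m=\alpha q^2e^{\lambda M}$, so that $m\le\alpha-\mu$ by \eqref{eq:lambda}. Define $V(t)=Q(U(t))+V_2(t)$, where
\[
Q(U)=\|U\|^2+\frac{2\mu}{3\Theta}W(U)+\frac{2\mu}{3(\Theta+L)}V_1(U),\qquad
V_2(t)=m\int_{\sigma(t)}^te^{-\lambda(t-s)}a(s)^2\,ds.
\]
We have $|Q(U)-\|U\|^2|\le\mu\|U\|^2\le\frac12\|U\|^2$. The weight in $V_2$ lies between $\beta^2/\alpha$ and $\alpha$. Hence
\begin{equation}\label{eq:EV}
2\zeta^{-1/2}E\le V\le2\zeta^{1/2}E.
\end{equation}

\medskip
\noindent\textit{Step 2. Lyapunov estimate.}
The self-adjoint operator that represents $Q$ has norm at most $\frac32$. A source $f$ therefore contributes at most $3\|U\|\|f\|$ to the derivative of $Q$. For classical solutions of \eqref{eq:P}, relations \eqref{eq:Id1}, \eqref{eq:Id2} and \eqref{eq:W} give
\[
\frac{dQ}{dt}\le2ag+\mu(a^2+g^2)-\frac\mu{3\Theta}\|U\|^2-\frac\mu{\Theta+L}\|U_x\|^2+3\|U\|\|f\|.
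\]
Also, $\lambda Q\le\frac\mu{6\Theta}\|U\|^2$. Thus
\begin{equation}\label{eq:Q}
e^{\lambda t}Q(U(t))-Q(U_0)\le\int_0^te^{\lambda s}\big(2ag+\mu(a^2+g^2)+\mathcal R\big)\,ds,
\end{equation}
where
\[
\mathcal R=3\|U\|\|f\|-\frac\mu{6\Theta}\|U\|^2-\frac\mu{\Theta+L}\|U_x\|^2.
\]
By density, \eqref{eq:Q} holds for every solution of \eqref{eq:P}. We apply it to the maximal solution of \eqref{eq:KdV}, with $f=-N(U,U)$.

Next, we use \eqref{eq:cv}, the bound $\sigma(s)\ge s-M$, and the equality $m(1-d)e^{-\lambda M}=\beta^2/\alpha$. With the feedback law, they give
\begin{align*}
e^{\lambda t}V_2(t)-V_2(0)
&=m\int_0^te^{\lambda s}a^2\,ds-m\int_{\sigma(0)}^{\sigma(t)}e^{\lambda s}a^2\,ds\\
&\le\int_0^te^{\lambda s}\Big(ma^2-\frac{(g+\alpha a)^2}\alpha\Big)\,ds.
\end{align*}
When this is added to \eqref{eq:Q}, the boundary terms sum to $(\mu+m-\alpha)a^2+(\mu-\alpha^{-1})g^2$, which is nonpositive. Therefore
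\begin{equation}\label{eq:key}
e^{\lambda t}V(t)\le V(0)+\int_0^te^{\lambda s}\mathcal R\,ds,\qquad0\le t<T_{\max}.
\end{equation}

\medskip
\noindent\textit{Step 3. Absorption and global existence.}
By \eqref{eq:N} and Young's inequality,
\[
3\|U\|\|N(U,U)\|\le3\sqrt2\,K\|U\|\Big(\frac{\|U\|^2}{4\Theta}+\frac{3\|U_x\|^2}{4(\Theta+L)}\Big).
\]
Put $\delta=\mu/(7K)$. Since $3\sqrt2/7<2/3$, we have $\mathcal R\le-\frac\mu{2(\Theta+L)}\|U_x\|^2$ whenever $\|U\|\le\delta$. On any interval $[0,t]$ where $\|U\|\le\delta$, inequality \eqref{eq:key} becomes
\begin{equation}\label{eq:fin}
e^{\lambda t}V(t)+\frac\mu{2(\Theta+L)}\int_0^te^{\lambda s}\|U_x\|^2\,ds\le V(0).
\end{equation}
With \eqref{eq:EV}, this gives \eqref{eq:dec} on that interval, and hence $\|U(t)\|^2\le2\zeta E(0)<\delta^2$. The continuous function $\|U\|$ starts below $\delta$, so it never reaches $\delta$. Thus \eqref{eq:dec} and \eqref{eq:fin} hold on $[0,T_{\max})$, and $T_{\max}=\infty$ by Proposition~\ref{pr:local}. Letting $t\to\infty$ in \eqref{eq:fin} proves \eqref{eq:smooth}.\qed

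\section{Proofs of Theorems \ref{th:nec} and \ref{th:rate}}\label{sec:sharp}

By Lemma~\ref{lem:linz}, upper bounds on decay rates follow from slowly decaying complex solutions of the linearized system. We build them from the scalar problem
\begin{equation}\label{eq:y}
y'''+y'+i\xi y=0,\qquad y(0)=y(L)=0,\qquad y'(L)=\vartheta y'(0),
\end{equation}
where $\xi,\vartheta\in\mathbb C$. If $y\ne0$ solves \eqref{eq:y}, then
\[
\Phi(x)=\tfrac12\big(\vartheta y(x)+y(L-x),\ \vartheta y(x)-y(L-x)\big)
\]
is a nonzero element of $\Z$. Writing $a_\Phi,g_\Phi$ for the derivatives of its two components at $L$, we have
\begin{equation}\label{eq:Phi}
\A\Phi=i\xi\Phi,\qquad a_\Phi=\tfrac12(\vartheta^2-1)y'(0),\qquad g_\Phi=\tfrac12(\vartheta^2+1)y'(0).
\end{equation}

\subsection{Slow modes and resonant modes}

\begin{lemma}[Slow modes]\label{lem:slow}
Let $|\vartheta|<1$. There is $C$, depending only on $\vartheta$, such that for every $L>0$ problem \eqref{eq:y} has a nonzero solution with $|\im\xi|\le CD^2/L^3$. If $L\in\N$, there is one with $\xi\in\R$ and $y'(0)=y'(L)=0$.
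\end{lemma}

\begin{proof}
Let $(k,l)$ attain the minimum in \eqref{eq:D}. Put $L_0=L_{k,l}$ and $\gamma=|L-L_0|=D/l$. Let $\varphi_0\in(0,\pi/6]$ be the angle with
\[
\pi l=L_0\sin\varphi_0,\qquad\pi k=L_0\sin(\pi/3-\varphi_0).
\]
For $\varphi\in\mathbb C$, set
\[
X=2L\sin\varphi,\quad Y=2L\sin(\pi/3-\varphi),\quad
\kappa=\frac{Y-X}{3L},\quad\xi=-\frac{2\cos3\varphi}{3\sqrt3}.
\]
The roots of $w^3-w=\xi$ are $\kappa+X/L$, $\kappa$ and $\kappa-Y/L$. With $z=\vartheta e^{-i\kappa L}$, consider
\[
y(x)=e^{i\kappa x}\Big[\frac{e^{iXx/L}-1}{X(e^{iX}-z)}+\frac{e^{-iYx/L}-1}{Y(e^{-iY}-z)}\Big].
\]
This function solves the differential equation and vanishes at $0$. It is nonzero when $X$ and $Y$ have positive real parts. The derivative of the bracket at $L$ equals $z$ times its derivative at $0$. Hence $y$ solves \eqref{eq:y} as soon as $y(L)=0$, that is, when
\[
F(\varphi):=YH(X)+XH(-Y)=0,\qquad H(\theta)=\frac{(1-z)(e^{i\theta}-1)}{i(e^{i\theta}-z)}.
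\]
If $L=L_0$, the choice $\varphi=\varphi_0$ gives $X=2\pi l$ and $Y=2\pi k$. Then $F=0$, $\xi$ is real and $y'(0)=0$; this is the eigenfunction found in \cite{Ros}. From now on $D>0$. All constants below, including the small numbers $\varepsilon_0,\varepsilon_1\in(0,\frac12)$, depend only on $\vartheta$.

\medskip
\noindent\textit{Step 1. The case $D\le\varepsilon_0L$.}
Here $L/2\le L_0\le3L/2$, so $L>4$ and $l\le k\le L$. Consider a disc $|\varphi-\varphi_0|\le s$ with $Ls\le\varepsilon_1$. On it, $X$, $Y$ and $\kappa L$ differ by $O(Ls)$ from their real values at $\varphi_0$, and
\[
X(\varphi_0)=2\pi lL/L_0,\qquad Y(\varphi_0)=2\pi kL/L_0.
\]
Thus $\theta_1=X-2\pi l$ and $\theta_2=Y-2\pi k$ satisfy
\[
|\theta_1|\le C(l\gamma/L+Ls),\qquad|\theta_2|\le C(\gamma+Ls),\qquad|X|\le Cl,\qquad|Y|\le CL.
\]
For small $\varepsilon_1$, the real parts of $X,Y$ are positive, $|z|\le(1+|\vartheta|)/2$, and $|e^{i\theta}-z|$ is bounded below on a horizontal strip containing $\theta_1$ and $-\theta_2$. So $F$ is holomorphic near the disc. The function $H$ is $2\pi$-periodic, and $H(\theta)=\theta+O(|\theta|^2)$ uniformly on that strip. Since
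\[
Y\theta_1-X\theta_2=2\pi(kX-lY)=2\sqrt3\,LL_0\sin(\varphi-\varphi_0),
\]
we obtain
\[
\big|F(\varphi)-2\sqrt3\,LL_0\sin(\varphi-\varphi_0)\big|
\le C\big(L|\theta_1|^2+l|\theta_2|^2\big)\le C_1(l\gamma^2+L^3s^2).
\]

Choose $s=4C_1l\gamma^2/L^2$. By \eqref{eq:Dbd}, $Ls\le4C_1D^2/L\le8\pi C_1\varepsilon_0$. Fix $\varepsilon_0$ so that this is at most $\min\{\varepsilon_1,1/(4C_1)\}$. On the boundary circle, the error above is then at most $L^2s/2$, while the sine term has modulus at least $L^2s$. By Rouch\'e's theorem, $F$ has a zero in the disc.

On the disc we have $|\varphi|\le Cl/L$, and hence $|\xi'(\varphi)|\le Cl/L$. As $\xi(\varphi_0)$ is real, the zero satisfies
\[
|\im\xi|\le Cls/L\le C'l^2\gamma^2/L^3=C'D^2/L^3.
\]

\medskip
\noindent\textit{Step 2. The case $D>\varepsilon_0L$.}
Now $L\le2\pi/\varepsilon_0$. Also $D\ge\pi\varepsilon_0$, because $D\ge\pi$ when $L\le\pi$. It is therefore enough to find a solution with $|\xi|L^3\le C$. After rescaling to $(0,1)$, the equation becomes
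\[
y'''+py'=wy,\qquad p=L^2,\quad w=-i\xi L^3,
\]
with the same $\vartheta$. Let $\phi$ be its solution on $\R$ with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. The solutions vanishing at $0$ are spanned by $\phi$ and $\phi'$. So the eigenvalues $w$ are the zeros of
\[
\Delta(w,p)=\phi'(1)^2-\phi(1)\phi''(1)+\vartheta\phi(1),
\]
which is entire in $(w,p)$.

Fix $p\ge0$. For large $|w|$, the roots $x_j$ of $x^3+px=w$ are distinct and sum to zero, and $\phi(x)=\sum_je^{x_jx}/(3x_j^2+p)$. Substitution gives
\[
\Delta(w,p)=\sum_{j=1}^3\frac{e^{-x_j}+\vartheta e^{x_j}}{3x_j^2+p}.
\]
Hence $\Delta(\cdot,p)$ has order at most $1/3$. It is unbounded as $w\to-\infty$, since the term $e^{-x_j}$ of the negative real root dominates. By Hadamard's theorem it has a zero. By Hurwitz's theorem and the compactness of $[0,4\pi^2/\varepsilon_0^2]$, one fixed disc contains a zero of $\Delta(\cdot,p)$ for every $p$ in this interval.
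\end{proof}

\begin{lemma}[Resonant modes]\label{lem:res}
Fix $L>0$ and put $\xi_n=(\pi n/(6L))^3$. For large integers $n\equiv1\pmod6$, there are $\Phi_n\in\Z$ with $\A\Phi_n=i\xi_n\Phi_n$ such that
\[
\|\Phi_n\|\to0,\qquad a_{\Phi_n}\to1,\qquad g_{\Phi_n}\to0\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
Take the roots \eqref{eq:roots} for $\xi=\xi_n$. Then $\kappa_1L=\pi n/6+o(1)$, $\kappa_2/\kappa_1\to e^{-2\pi i/3}$ and $\kappa_3/\kappa_1\to e^{2\pi i/3}$. Let
\[
y(x)=e^{i\kappa_1x}-c_2e^{i\kappa_1L}e^{i\kappa_2(x-L)}-c_3e^{i\kappa_3x}.
\]
The conditions $y(0)=y(L)=0$ determine $c_2,c_3=1+O(e^{-pL})$. Consequently $\|y\|=O(1)$ and
\[
y'(0)=i\sqrt3\,\kappa_1\big(e^{-i\pi/6}+o(1)\big),\qquad
y'(L)=i\sqrt3\,\kappa_1e^{i\kappa_1L}\big(e^{i\pi/6}+o(1)\big).
\]
So $y$ solves \eqref{eq:y} with $\vartheta^2=e^{i\pi(n+2)/3}+o(1)=-1+o(1)$. Divide $y$ by $-y'(0)$ and use \eqref{eq:Phi}.
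\end{proof}

\subsection{Proof of Theorem \ref{th:nec}}

If $L\in\N$, Lemma~\ref{lem:slow} and \eqref{eq:Phi} give a solution $e^{i\xi t}\Phi$ with $\xi$ real and $a=g=0$. With $h_0=0$, it solves the linearized system for every delay, and its energy is a positive constant. Lemma~\ref{lem:linz} then proves (a). We prove (b) in three steps.

\medskip
\noindent\textit{Step 1. The delay.}
Quotients of positive integers congruent to $1$ modulo $6$ are dense in $(0,\infty)$. We can therefore choose such integers $p_j,p_j'$ with
\[
\rho_j:=(p_j/p_j')^3\in[1-d,1],\qquad\rho_j\to1-d.
\]
If $d=0$, we take $p_j=p_j'=1$. Fix $\psi\in C_c^\infty(-3,3)$ with $0\le\psi\le2$, $\psi'\ge-1$, and $\psi(s)=1-s$ near $0$. For $j\ge1$, set
\[
\epsilon_j=\frac{M-\tau_*}{20j},\qquad t_0=-\frac M2,\qquad t_j=t_{j-1}+M-(1-\rho_j)\epsilon_j,
\]
and define
\[
\tau^\sharp(t)=M-\sum_{j\ge1}(1-\rho_j)\epsilon_j\,\psi\Big(\frac{t-t_j}{\epsilon_j}\Big).
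\]
The terms of the sum have disjoint supports in $(0,\infty)$. Thus $\tau^\sharp$ is smooth, $\tau_*\le\tau^\sharp\le M$ and $\dot\tau^\sharp\le d$. Moreover, $\tau^\sharp(t_j+M/2)=M$ for $j\ge0$, and
\begin{equation}\label{eq:aff}
\sigma(t)=t_{j-1}+\rho_j(t-t_j)\qquad\text{for }t\text{ near }t_j,\ j\ge1.
\end{equation}

\medskip
\noindent\textit{Step 2. A train of resonant packets.}
Fix an integer $J\ge1$ and let $T=t_J+M/2$. Put $\Pi_0=1$ and $\Pi_j=\rho_1\cdots\rho_j$. For a large integer $n\equiv1\pmod6$, set
\[
n_j=n\,p_1\cdots p_j\,p_{j+1}'\cdots p_J',\qquad0\le j\le J.
\]
Then $n_j\equiv1\pmod6$ and $\xi_{n_j}=\rho_j\xi_{n_{j-1}}$. Take a nonzero $\phi\in C_c^\infty(\R)$ and define
\[
a_j(t)=(\beta/\alpha)^j\,\phi\big(\Pi_j(t-t_j)\big)\,e^{i\xi_{n_j}(t-t_j)},\qquad0\le j\le J.
\]
We choose the support of $\phi$, independently of $n$, so close to $0$ that $a_j$ is supported in $|t-t_j|<M/4$ and, for $j\ge1$, in the region where \eqref{eq:aff} holds. Since $\sigma$ is strictly increasing and $\sigma(T)=t_J-M/2$, on $[0,T]$ we have
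\begin{equation}\label{eq:echo}
\beta\,a_{j-1}\circ\sigma=\alpha a_j\quad(1\le j\le J),\qquad a_J\circ\sigma=0.
\end{equation}

Let $\tilde U=\sum_{j=1}^Ja_j(t)\Phi_{n_j}$, with history $h_0=a_0$. Then $\tilde U(0)=0$, and
\[
\tilde U_t-\A\tilde U=\sum_{j=1}^J(a_j'-i\xi_{n_j}a_j)\Phi_{n_j}.
\]
The scalar coefficients are bounded independently of $n$. By Lemma~\ref{lem:res}, this source tends to $0$ in $L^1(0,T;X_0)$ as $n\to\infty$. The same lemma shows that the traces satisfy $\tilde a=\sum_{j=0}^Ja_j+o(1)$ in $L^2(-M,T)$ and $\tilde g=o(1)$ in $L^2(0,T)$. By \eqref{eq:echo} and \eqref{eq:cv},
\[
\tilde g+\alpha\tilde a-\beta\,\tilde a\circ\sigma\to0\qquad\text{in }L^2(0,T).
\]

\medskip
\noindent\textit{Step 3. The energy of the last packet.}
Let $U$ solve the linearized system with data $(0,a_0)$. Proposition~\ref{pr:lin}, applied to $U-\tilde U$, gives $a-\tilde a\to0$ in $L^2(0,T)$. The interval $(\sigma(T),T)$ contains the support of $a_J$, so
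\[
\liminf_{n\to\infty}\frac{E(T)}{E(0)}\ge\frac{\|a_J\|_{L^2(\R)}^2}{\|a_0\|_{L^2(\R)}^2}
=\frac{(\beta/\alpha)^{2J}}{\Pi_J}.
\]
If $\lambda$ is a decay rate for $\tau^\sharp$, Lemma~\ref{lem:linz} yields
\[
(\beta/\alpha)^{2J}\,\Pi_J^{-1}\le\zeta e^{-\lambda(t_J+M/2)}\qquad\text{for every }J.
\]
Take $J$-th roots and let $J\to\infty$. Since $\Pi_J^{1/J}\to1-d$ and $t_J/J\to M$, we obtain $q^2\le e^{-\lambda M}$. This proves (b). In particular, there is no decay rate for $\tau^\sharp$ when $q\ge1$. The final equivalence follows from (a), (b) and Theorem~\ref{th:main}.\qed

\subsection{Proof of Theorem \ref{th:rate}}

The choice
\[
\mu=\min\Big\{\frac12,\frac1\alpha,\alpha(1-q)\Big\},\qquad
\lambda=\min\Big\{\frac\mu{9\Theta},\frac1M\log\frac1q\Big\}
\]
satisfies \eqref{eq:lambda}. Theorem~\ref{th:main} then gives the lower bound in \eqref{eq:two}.

Theorem~\ref{th:nec}(b) gives $M\Lambda\le\log q^{-2}$. For the other upper bound, take $\tau\equiv0\in\T(M,d)$. The feedback becomes $g=-(\alpha-\beta)a$, with $\alpha-\beta>0$. Choose $\vartheta$ with
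\[
\vartheta^2=\frac{\alpha-\beta-1}{\alpha-\beta+1},
\]
so that $|\vartheta|<1$. By \eqref{eq:Phi}, the mode $e^{i\xi t}\Phi$ from Lemma~\ref{lem:slow} satisfies this feedback law. Its energy is $E(0)e^{-2t\im\xi}$. Lemma~\ref{lem:linz} gives $\Lambda\le2|\im\xi|\le CD^2/L^3$, which completes \eqref{eq:two}.

Finally, fix $L\notin\N$ and a small $\mu>0$. For large $M$, the number $\lambda=M^{-1}\log\big((1-\mu/\alpha)q^{-2}\big)$ satisfies \eqref{eq:lambda}. Hence
\[
\liminf_{M\to\infty}M\Lambda\ge\log\big((1-\mu/\alpha)q^{-2}\big).
\]
Letting $\mu\to0$ and using $M\Lambda\le\log q^{-2}$ proves \eqref{eq:lim}.\qed

\section{Stationary solutions and concluding remarks}\label{sec:end}

\subsection{The smallness assumption}

Doronin and Natali \cite{DN} found stationary cnoidal solutions of the KdV equation on an interval. They carry over to \eqref{eq:KdV} through the substitution $\omega=\sqrt2\,\eta$.

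\begin{proposition}\label{pr:steady}
For every $L>0$, system \eqref{eq:KdV} has a nonzero stationary solution with $a=g=0$, which is therefore independent of the gains and the delay. If $L<2\pi$, its energy is at most $54\pi^4L^{-3}$.
\end{proposition}

\begin{proof}
For $L=2\pi$, take $(1-\cos x,0)$, as in \cite{S}. For other lengths, let $A>-3/4$ and solve
\[
\theta'=\Big(\frac14+\frac A6(1+\sin^2\theta)\Big)^{1/2},\qquad\theta(0)=0.
\]
The point where $\theta$ reaches $\pi$ decreases continuously from $\infty$ to $0$ as $A$ runs through $(-3/4,\infty)$. It equals $2\pi$ when $A=0$. Choose $A\ne0$ so that it equals $L$.

The function $\eta=A\sin^2\theta$ vanishes with its derivative at $0$ and $L$, and
\[
\eta'^2=\eta(A-\eta)+\tfrac23\eta(A^2-\eta^2).
\]
Thus $\eta''+\eta+\eta^2$ is constant, and $(\eta,\sqrt2\,\eta)$ solves both stationary equations. If $L<2\pi$, then $A>0$ and $L\le\pi\sqrt{6/A}$. Hence $E\le\frac32A^2L\le54\pi^4L^{-3}$.
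\end{proof}

So the feedback is not globally stabilizing at any length. Moreover, for fixed gains and fixed $\mu$, the threshold $r^2$ in \eqref{eq:cts} has order $L^{-3}$ as $L\to0$, and Proposition~\ref{pr:steady} shows that this order is optimal.

\subsection{Final comments}

\begin{enumerate}
\item The necessity of $q<1$ and the upper bound in \eqref{eq:two} concern the worst delay in the class. We do not characterize the stabilizing gains or the best rate for one prescribed delay.

\item The numerical factors in \eqref{eq:Theta}--\eqref{eq:cts} are not optimized. For particular parameters covered by \cite{S}, the values of $\lambda$ and $r$ given there may be larger than ours. We also do not claim that $r$ has the optimal order as $L$ approaches $\N$ or tends to infinity.

\item At a critical length, Theorem~\ref{th:nec}(a) excludes exponential stability but not slower decay. For multiples of $2\pi$, the small stationary solutions of \cite{S} exclude local attractivity as well. Local asymptotic stability at the remaining critical lengths is not decided here.
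\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BMA} I. Balogoun, S. Marx, D. Astolfi, ISS-Lyapunov strictification via observer design and integral action control for a Korteweg--de Vries equation, arXiv:2107.09541.

\bibitem{BCV} L. Baudouin, E. Cr\'epeau, J. Valein, Two approaches for the stabilization of nonlinear KdV equation with boundary time-delay feedback, IEEE Trans. Automat. Control 64 (2019), 1403--1414.

\bibitem{BCS} J. L. Bona, M. Chen, J.-C. Saut, Boussinesq equations and other systems for small-amplitude long waves in nonlinear dispersive media. I, J. Nonlinear Sci. 12 (2002), 283--318.

\bibitem{BZ} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004), 443--471.

\bibitem{CCGM} R. de A. Capistrano--Filho, B. Chentouf, V. H. Gonzalez Martinez, J. R. Mu\~noz, On the boundary stabilization of the KdV--KdV system with time-dependent delay, Nonlinear Anal. Real World Appl. 79 (2024), 104122.

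\bibitem{S} R. de A. Capistrano--Filho, B. Chentouf, V. H. Gonzalez Martinez, J. R. Mu\~noz, Exponential boundary stabilization of the KdV--KdV system with time-varying delay: the nonlinear case, arXiv:2611.24756.

\bibitem{CPR} R. A. Capistrano--Filho, A. F. Pazoto, L. Rosier, Control of a Boussinesq system of KdV--KdV type on a bounded interval, ESAIM Control Optim. Calc. Var. 25 (2019), 58.

\bibitem{DN} G. G. Doronin, F. M. Natali, An example of non-decreasing solution for the KdV equation posed on a bounded interval, C. R. Math. 352 (2014), 421--424.

\bibitem{KX} J. Krieger, S. Xiang, Cost for a controlled linear KdV equation, ESAIM Control Optim. Calc. Var. 27 (2021), S21.

\bibitem{NP} S. Nicaise, C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, SIAM J. Control Optim. 45 (2006), 1561--1585.

\bibitem{NVF} S. Nicaise, J. Valein, E. Fridman, Stability of the heat and of the wave equations with boundary time-varying delays, Discrete Contin. Dyn. Syst. Ser. S 2 (2009), 559--581.

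\bibitem{NX} J. Niu, S. Xiang, Stability of a Korteweg--de Vries equation close to critical lengths, arXiv:2603.27605.

\bibitem{PTV} H. Parada, C. Timimoun, J. Valein, Stability results for the KdV equation with time-varying delay, Systems Control Lett. 177 (2023), 105547.

\bibitem{Ros} L. Rosier, Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{Wil} J. C. Willems, Dissipative dynamical systems. I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321--351.

\end{thebibliography}

\end{document}
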